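# A DIRECT EXISTENCE PROOF FOR VARIATIONAL-HEMIVARIATIONAL INEQUALITIES WITH STAR-SHAPED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the existence theorem of Chadli and Yao for coercive variational-hemivariational inequalities with a pseudomonotone operator. The setting is theirs: a reflexive space is compactly embedded in a Hilbert space, where the constraint set is closed and star-shaped with respect to a ball, and the data satisfy linear growth and smallness conditions. The proof rests on an explicit retraction and Brouwer's fixed point theorem. It needs no unconstrained penalized problem and no existence theorem for equilibrium problems or pseudomonotone operators. A semipermeability problem illustrates the argument.

**Keywords.** Brouwer's theorem; Clarke tangent cone; Hemivariational inequality; Pseudomonotone operator; Star-shaped set.

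## 1. INTRODUCTION

Variational-hemivariational inequalities are weak formulations of boundary value problems whose energy has both a convex part and a nonconvex, locally Lipschitz part. They are common in contact mechanics and in models of semipermeable media; see, e.g., [1, 2, 3]. When the admissible set is itself nonconvex, the inequality is tested along the Clarke tangent cone, and the existence theory for convex constraints does not apply directly.

Admissible sets that are star-shaped with respect to a ball were treated by Naniewicz [4]; see also [1, Chapter 7], Goeleven [5] for noncoercive problems, and [6] for evolution problems. Migórski and Fengzhen [7] considered variational-hemivariational inequalities on such sets. Chadli and Yao [8, Theorem 3.1] then proved existence with no relaxed monotonicity condition on the nonconvex potential.

The established method, used in [4] and [8], has two substantial ingredients. The first is an infinite-dimensional existence theorem, which solves a family of penalized problems on the whole space. In [4] this is a surjectivity theorem for multivalued pseudomonotone operators. In [8] it is a theorem from [9] on the sum of a maximal monotone bifunction and a pseudomonotone bifunction. The second ingredient is Naniewicz's estimate for the Clarke derivative of the distance function outside the set (see [8, Lemma 2.1]). Combined with a bound uniform in the penalty parameter, it shows that the penalized solutions are admissible when the parameter is small.

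In this paper, we prove [8, Theorem 3.1], under its original hypotheses, without either ingredient. If a closed set is star-shaped with respect to $\bar B(u_0,\rho)$ and $d$ is its distance function, then
$$r(x)=\frac{\rho x+d(x)u_0}{\rho+d(x)}$$
belongs to the set. This is almost a restatement of star-shapedness. Since $r$ preserves every polytope containing $u_0$, Brouwer's theorem handles finitely many test points, and compactness handles the rest. The approximate solutions are admissible by construction, and the operator is never evaluated outside the constraint set.

Several parts of the argument have precedents. Taking a small step, retracting, finding a fixed point and letting the step tend to zero is the method of Ben-El-Mechaiekh and Kryszewski [10] for equilibria on compact retracts, and this is the closest earlier idea. Restoring feasibility by mixing with an interior point is familiar from Robinson's error bound for convex constraints [11]. The use of a partition of unity follows Browder [12]. The final passage to the limit is that of Brézis, Nirenberg and Stampacchia [13] (see also [14, Corollary 4.2]), made sequential here by the compact embedding. A multiple of the Clarke derivative of $d$ still appears, as in [4, 8], but only at admissible points. Our contribution is to connect these devices through $r$ and inequality (3.4) below. No result of these papers is assumed.

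## 2. PRELIMINARIES

All spaces are real. For a Banach space $X$, we write $X^*$ for its dual, $\langle\cdot,\cdot\rangle$ for the duality pairing, "$\rightharpoonup$" for weak convergence, and $\bar B(u_0,\rho)$ for the closed ball with center $u_0$ and radius $\rho>0$.

**Definition 2.1.** A nonempty set $C_0\subset X$ is star-shaped with respect to $\bar B(u_0,\rho)$ if $tc+(1-t)z\in C_0$ whenever $c\in C_0$, $z\in\bar B(u_0,\rho)$ and $t\in[0,1]$.

**Definition 2.2.** The Clarke derivative and the generalized gradient of a locally Lipschitz function $h:X\to\mathbb R$ are
$$h^0(x;w)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+tw)-h(y)}{t},\qquad \partial h(x)=\{\xi\in X^*:\langle\xi,w\rangle\le h^0(x;w)\ \ \forall w\in X\}.$$

**Proposition 2.1.** [15, Propositions 2.1.1 and 2.1.2] *Let $h:X\to\mathbb R$ be locally Lipschitz. Then $h^0(x;w)$ is finite, sublinear in $w$, and upper semicontinuous in $(x,w)$. Moreover, $h^0(x;w)=\max\{\langle\xi,w\rangle:\xi\in\partial h(x)\}$.*

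The distance function $d(x)=\inf_{c\in C_0}\|x-c\|_X$ is $1$-Lipschitz, so $d^0(x;w)\le\|w\|_X$. The Clarke tangent cone at $u\in C_0$ is
$$T_{C_0}(u)=\{w\in X:d^0(u;w)=0\}.$$

**Definition 2.3.** An operator $A:X\to X^*$ is pseudomonotone in the sense of Brézis (B-pseudomonotone) if $u_n\rightharpoonup u$ and $\limsup\langle A(u_n),u_n-u\rangle\le0$ together imply
$$\langle A(u),u-v\rangle\le\liminf\langle A(u_n),u_n-v\rangle\quad\text{for all }v\in X.$$

**Theorem 2.1** (Brouwer). *A continuous self-map of a nonempty compact convex subset of a finite-dimensional space has a fixed point.*

Star-shapedness is used only through the following lemma.

**Lemma 2.1.** *Let $C_0\subset X$ be closed and star-shaped with respect to $\bar B(u_0,\rho)$. Then the continuous map*
$$r(x)=\frac{\rho x+d(x)u_0}{\rho+d(x)},\qquad x\in X,$$
*takes its values in $C_0$.*

*Proof.* Let $\delta>d(x)$ and choose $c\in C_0$ with $\|x-c\|_X<\delta$. By Definition 2.1,
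$$\frac{\rho x+\delta u_0}{\rho+\delta}=\frac{\rho}{\rho+\delta}\,c+\frac{\delta}{\rho+\delta}\Big(u_0+\frac{\rho}{\delta}(x-c)\Big)\in C_0 .$$
Now let $\delta\downarrow d(x)$. $\square$

## 3. PROBLEM STATEMENT AND MAIN RESULT

Let $V$ be a reflexive Banach space with a compact embedding $i:V\to H$ into a Hilbert space $H$. We identify $u$ with $i(u)$. The hypotheses are those of [8, Section 3].

- **[H$_C$]** $C_0\subset H$ is nonempty, closed and star-shaped with respect to a ball $\bar B(u_0,\rho)$ of $H$, where $u_0\in V$. We put $C=C_0\cap V$ and $T_C(u)=T_{C_0}(u)\cap V$.
- **[H$_A$]** $A:V\to V^*$ satisfies, for some $\alpha,\beta,a_A>0$ and $b,c\in\mathbb R$:
  - (i) $u\mapsto\langle A(u),v-u\rangle$ is upper semicontinuous on $\operatorname{conv}(N)$ for every finite $N\subset V$ and every $v\in V$;
  - (ii) $\|A(u)\|_{V^*}\le\alpha+\beta\|u\|_V$ for all $u\in V$;
  - (iii) $\langle A(u),u\rangle\ge a_A\|u\|_V^2+b\|u\|_V+c$ for all $u\in V$.
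- **[H$_j$]** $j:H\to\mathbb R$ is locally Lipschitz, and there are $a_0,a_j\ge0$ such that $\|\xi\|\le a_0+a_j\|u\|_H$ for all $u\in H$ and $\xi\in\partial j(u)$.
- **[H$_\varphi$]** $\varphi:V\to\mathbb R$ is convex and lower semicontinuous.
- **[H$_f$]** $f\in V^*$.

With the notation
$$F(u,v)=\langle A(u)-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u),$$
the problem reads:
$$\text{find }u\in C\text{ such that }F(u,v)\ge0\text{ for all }v\in u+T_C(u).\tag{3.1}$$

**Theorem 3.1** (Chadli and Yao [8, Theorem 3.1]). *Let* [H$_C$], [H$_A$], [H$_j$], [H$_\varphi$] *and* [H$_f$] *hold. If $A$ is B-pseudomonotone and*
$$a_A-a_j\|i\|^2>0,\tag{3.2}$$
*then problem (3.1) has a solution.*

*Proof.* Let $d$ and $r$ be as in Section 2, with $X=H$. We use throughout that $F(u,\cdot)$ is convex and $F(u,u)=0$.

**Step 1.** *An inequality for the retraction.* By Proposition 2.1 and [H$_j$],
$$j^0(u;u_0-u)\le(a_0+a_j\|u\|_H)(\|u\|_H+\|u_0\|_H).$$
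Since $\varphi$ has a continuous affine minorant, this and [H$_A$](ii)–(iii) give a constant $k$ such that
$$F(u,u_0)\le-(a_A-a_j\|i\|^2)\|u\|_V^2+k(1+\|u\|_V)\quad\text{for all }u\in C.\tag{3.3}$$
By (3.2), we may fix $L\ge0$ with $F(u,u_0)\le\rho L$ for all $u\in C$.

For $x\in V$, the point $r(x)$ lies on the segment $[x,u_0]\subset V$, so it belongs to $C$ by Lemma 2.1. Convexity gives
$$0=(\rho+d(x))\,F(r(x),r(x))\le\rho F(r(x),x)+d(x)F(r(x),u_0),$$
and therefore
$$F(r(x),x)+L\,d(x)\ge0\quad\text{for all }x\in V.\tag{3.4}$$

For $u\in C$, $v\in V$ and finite sets $N\subset V$ containing $u_0$, define
$$G(u,v)=F(u,v)+L\,d^0(u;v-u),\qquad S_N=\{u\in C:G(u,v)\ge0\text{ for all }v\in N\}.$$
If $v\in u+T_C(u)$, then $G(u,v)=F(u,v)$. It thus suffices to find $u\in C$ with $G(u,v)\ge0$ for all $v\in V$.

**Step 2.** *Each $S_N$ is nonempty.* Let $\Delta=\operatorname{conv}(N)$ and $K=C\cap\Delta$. The two norms are equivalent on the span of $N$, the set $K$ is compact, and $r(\Delta)\subset K$ because $u_0\in\Delta$. Both $F$ and $G$ are upper semicontinuous on $K\times\Delta$. This follows from [H$_A$](i)–(ii), Proposition 2.1, and the continuity of the finite convex function $\varphi$ on the span of $N$.

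Suppose that $S_N=\emptyset$. Then the relatively open sets $\{y\in K:G(y,v)<0\}$, $v\in N$, cover $K$. Take a continuous partition of unity $(p_v)_{v\in N}$ subordinate to this cover, and define $g:K\to\Delta$ by $g(y)=\sum_{v\in N}p_v(y)v$. Since $G(y,\cdot)$ is convex,
$$G(y,g(y))<0\quad\text{for all }y\in K.\tag{3.5}$$

For $t\in(0,1)$, the map $x\mapsto(1-t)r(x)+t\,g(r(x))$ has a fixed point $x_t\in\Delta$ by Theorem 2.1. Put $y_t=r(x_t)\in K$ and $w_t=g(y_t)-y_t$. Then $x_t=y_t+tw_t$, $d(y_t)=0$, and $F(y_t,x_t)\le tF(y_t,g(y_t))$ by convexity. Hence (3.4) at $x_t$, divided by $t$, yields
$$0\le F(y_t,g(y_t))+L\,\frac{d(y_t+tw_t)-d(y_t)}{t}.$$
Along some sequence $t\downarrow0$, we have $y_t\to y\in K$, and so $w_t\to w:=g(y)-y$. Replacing $w_t$ by $w$ changes the quotient by at most $\|w_t-w\|_H$, so its upper limit is at most $d^0(y;w)$. Thus $0\le G(y,g(y))$, contrary to (3.5).

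**Step 3.** *Passage to all test points.* The set $S_{\{u_0\}}$ is bounded in $V$, by (3.2), (3.3) and the bound $d^0(u;u_0-u)\le\|u_0-u\|_H$. It contains every $S_N$, so the closures of the sets $S_N$ in $H$ are compact. They have the finite intersection property, since $S_N\cap S_{N'}=S_{N\cup N'}\ne\emptyset$. Hence they have a common point $u\in C_0$.

Consider any sequence in $S_{\{u_0\}}$ that converges to $u$ in $H$. By reflexivity, each subsequence has a further subsequence converging weakly in $V$, and the limit can only be $u$. Thus $u\in C_0\cap V=C$, and every such sequence converges weakly to $u$ in $V$.

Fix $v\in V$ and choose $u_n\in S_{\{u_0,u,v\}}$ with $u_n\to u$ in $H$. Then $u_n\rightharpoonup u$ in $V$. Write $G(y,z)=\langle A(y),z-y\rangle+R(y,z)$. For $z\in\{u,v\}$, we have
$$\limsup\langle A(u_n),u_n-z\rangle\le\limsup R(u_n,z)\le R(u,z).$$
The first inequality holds because $G(u_n,z)\ge0$. The second follows from Proposition 2.1 in $H$ and the weak lower semicontinuity of $\varphi$. Since $R(u,u)=0$, the case $z=u$ is the premise of Definition 2.3. The case $z=v$ then gives
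$$\langle A(u),u-v\rangle\le\liminf\langle A(u_n),u_n-v\rangle\le R(u,v),$$
that is, $G(u,v)\ge0$. $\square$

**Remark 3.1.** The proof uses less than was assumed.

(a) The operator $A$ need only be defined on $C$, with [H$_A$] and B-pseudomonotonicity required only for points and sequences in $C$.

(b) The term $j^0(u;v-u)$, together with [H$_j$] and (3.2), may be replaced by any $\Theta:V\times V\to\mathbb R$ with the following properties. It is convex in $v$, vanishes for $v=u$, is weakly sequentially upper semicontinuous in $(u,v)$, and satisfies $\Theta(u,u_0)\le\kappa\|u\|_V^2+k(1+\|u\|_V)$ for some constants $k$ and $\kappa<a_A$.

**Remark 3.2.** In [8, Theorem 3.2], the same conclusion is stated for T-quasimonotone operators, that is, operators for which $u_n\rightharpoonup u$ implies $\limsup\langle A(u_n),u_n-u\rangle\ge0$. That variant is false as stated, even for Lipschitz continuous $A$.

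Take $V=\ell^2$ and $C_0=H=\{x:\sum_m x_m^2/m^2<\infty\}$, with $j=0$, $\varphi=0$ and $f=0$. Problem (3.1) then reads $A(u)=0$. Let $P$ be the projection onto the closed unit ball of $\ell^2$, let $Dx=(x_m/m)_{m\ge1}$ and $e=(1/m)_{m\ge1}$, and set
$$A(x)=x-P(x)+Dx+\max\{1-\|x\|_V,0\}\,e .$$
This operator is Lipschitz continuous and satisfies [H$_A$] with $a_A=1$. It is T-quasimonotone because $I-P+D$ is monotone and the last term is a bounded multiple of a fixed vector. If $\|x\|_V\ge1$, then $\langle A(x),x\rangle\ge\langle Dx,x\rangle>0$. If $\|x\|_V<1$, then $A(x)=0$ would force $x_m=\|x\|_V-1\ne0$ for every $m$, which is impossible in $\ell^2$. So $A$ has no zero.

## 4. NONCONVEX SEMIPERMEABILITY PROBLEM

The heat conduction model in [8, Section 4] also has a nonconvex potential on the boundary. We show that the same proof covers such terms.

Let $\Omega$ be a bounded Lipschitz domain whose boundary $\Gamma$ is divided into measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$. Put $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$ and $H=L^2(\Omega)$. The embedding $i$ and the trace $\gamma:V\to L^2(\Gamma)$ are compact.

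For $l=1,2$, let $j_l:\mathbb R\to\mathbb R$ be locally Lipschitz, with $|\xi|\le b_0+b_l|s|$ for all $s\in\mathbb R$ and $\xi\in\partial j_l(s)$, where $b_0,b_1,b_2\ge0$. Let $g_1,g_2:\mathbb R\to\mathbb R$ be convex, with subgradients of at most linear growth. Then
$$\varphi(v)=\int_\Omega g_1(v)\,dx+\int_{\Gamma_3}g_2(\gamma v)\,d\Gamma$$
is convex and continuous on $V$.

**Theorem 4.1.** *In this setting, let* [H$_C$], [H$_A$] *and* [H$_f$] *hold, let $A$ be B-pseudomonotone, and suppose that $a_A>b_1\|i\|^2+b_2\|\gamma\|^2$. Then there exists $u\in C$ such that, for all $v\in u+T_C(u)$,*
$$\langle A(u)-f,v-u\rangle+\int_\Omega j_1^0(u;v-u)\,dx+\int_{\Gamma_2}j_2^0(\gamma u;\gamma v-\gamma u)\,d\Gamma+\varphi(v)-\varphi(u)\ge0 .$$

*Proof.* Define $J_1(z)=\int_\Omega j_1(z)\,dx$ on $L^2(\Omega)$ and $J_2(z)=\int_{\Gamma_2}j_2(z)\,d\Gamma$ on $L^2(\Gamma_2)$. Under the stated growth condition, these functionals are locally Lipschitz and satisfy
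$$J_l^0(z;w)\le\int j_l^0(z;w),\tag{4.1}$$
with the integral taken over the corresponding domain; see [2, Theorem 3.47]. Put
$$\Theta(u,v)=J_1^0(u;v-u)+J_2^0(\gamma u;\gamma v-\gamma u).$$
By Proposition 2.1 and the compactness of $i$ and $\gamma$, the function $\Theta$ is convex in $v$, vanishes for $v=u$, and is weakly sequentially upper semicontinuous. By (4.1) and the Cauchy–Schwarz inequality, it satisfies the bound in Remark 3.1(b) with $\kappa=b_1\|i\|^2+b_2\|\gamma\|^2$. That remark gives a solution of the inequality with $\Theta$ in place of the two integrals, and (4.1) completes the proof. $\square$
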